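\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Combinatorial Diffusion Auctions with Intermediaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sale of $K$ heterogeneous commodities through a network of intermediaries who may conceal their contacts and whose transaction costs are known and charged per commodity. For identical commodities and unit-demand buyers, the critical neighborhood auction of Li, Hao and Zhao is truthful, individually rational, efficient and non-degenerated, and it earns at least as much as the VCG mechanism with or without intermediaries. We obtain all these guarantees for heterogeneous commodities on every network, assuming only that the seller's direct buyers have gross substitutes valuations. All other buyers may have arbitrary monotone valuations. Our auction rests on an exact formula for the lowest VCG revenue that the entry of new buyers can produce. Without the assumption on direct buyers, it attains the best revenue guarantee, in terms of the direct bids, of any efficient, truthful and individually rational auction. It also rewards an intermediary whenever some auction with these properties that never pays more than VCG does so. If the direct buyers see complements, efficiency can conflict with earning the revenue of VCG without intermediaries. For arbitrary monotone valuations, we show that the best welfare approximation ratio under this revenue constraint is $(1+o(1))\ln K$, with or without randomization.
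\end{abstract}

\section{Introduction}
A seller of machinery, freight capacity or advertising space usually knows only a few of her possible customers. She reaches the others through dealers and platforms, which may in turn pass the offer to further dealers. What she sells is seldom uniform. One customer wants a particular machine, another will take any two, and a third needs a whole production line or nothing. This paper considers auctions for such markets, in which intermediaries control access to the buyers and the buyers value bundles.

Intermediaries need a reason to pass the offer on, and the natural source of their rewards is the extra revenue created by the buyers they bring. With bundles, this revenue need not exist. New buyers can lower the revenue of the Vickrey--Clarke--Groves (VCG) mechanism, even to zero \cite{AM02,RCL11}. An intermediary who receives a share of the revenue may then prefer to hide a buyer, and the seller may regret opening the market.

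Auctions that reward invitations were introduced by Li et al.\ \cite{LHZZ17}. When the inviters are themselves bidders, truthful mechanisms are known for identical units \cite{KBTTY20,LLZ23} and for combinatorial valuations \cite{FZLK24,LLCZ24}, but they give up efficiency to avoid a deficit. For intermediaries who do not bid, an efficient single-item mechanism appears in \cite{LHZZ18}. The closest work is that of Li, Hao and Zhao \cite{LHZ22}, whose model we extend. For identical commodities and unit-demand buyers, their critical neighborhood auction (CNA) is efficient, incentive compatible, individually rational and non-degenerated, and its revenue is at least that of VCG with or without intermediaries. They give the analysis for trees and state that it extends to other networks. The journal version \cite{LHZ24} develops a family of such multi-unit auctions. Heterogeneous commodities, with additive or single-minded buyers, are posed as an open direction in \cite{LHZ22}.

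We settle both cases and treat general monotone valuations. Call a buyer \emph{direct} if she is adjacent to the seller. Our main result is the \emph{revenue floor auction}, which has all the above guarantees of the CNA on every network, provided the direct buyers have gross substitutes valuations (Theorem~\ref{thm:main}). Additive and unit-demand valuations are of this kind, and the other buyers are unrestricted. The auction retains a $1-\eps$ fraction of the highest revenue of any efficient, incentive compatible and individually rational mechanism, for any chosen $\eps\in(0,1]$. For arbitrary valuations, its revenue guarantee in terms of the direct bids is optimal among these mechanisms. We also determine the largest reward that an intermediary can receive at each profile, subject to this guarantee and to a cap at the VCG rewards, and we characterize the fractions of it that can be promised at all depths of the network simultaneously (Theorem~\ref{thm:opt}). If direct buyers can be single-minded, no such mechanism always matches VCG without intermediaries. A second auction matches it for all monotone valuations and loses a factor of at most $2+\ln K$ in welfare. A factor of $\ln K-O(\ln\ln K)$ is necessary, even with randomization (Theorems~\ref{thm:hta} and~\ref{thm:lower}).

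Several ingredients have precedents. Ausubel and Milgrom \cite{AM02} showed that entry does not lower VCG revenue when \emph{all} bidders have substitutes valuations; see \cite{DRS09} for matroid markets. We compute the worst effect of entry on an arbitrary list of bids, and find that only the incumbents need the substitutes condition. Sharing a monotone coalition value to encourage invitations is studied in \cite{ZZ20}, and summable reward schedules are familiar from multi-level marketing \cite{EKTZ11}. Our second auction uses the harmonic potential of Dobzinski and Ovadia \cite{DO17}, who credit this special case to Blumrosen and Dobzinski. Our lower bound adapts the equal-revenue method used for cost sharing in \cite{DMRS18}. Logarithmic welfare losses, and the comparison of groups of bidders by their extractable revenue, also occur in work on revenue monotone auctions \cite{GK14,GHK15}. There a mechanism is compared with its own revenue on fewer bidders, and randomization gives a constant ratio for identical items \cite{GHK15}. Our benchmark is a fixed VCG revenue, and our lower bound holds for identical items too.

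\section{Preliminaries}
We describe the market and then the mechanisms. Apart from the commodities and valuations, the model follows \cite{LHZ22}. All proofs are in the appendix.

\subsection{The Intermediary Model}
A seller $s$ owns a set $\Omega$ of $K\ge1$ commodities. A \emph{market} has a finite set $I$ of intermediaries and a finite set $B$ of buyers. The seller has a known neighbor set $r_s\subseteq I\cup B$, and each intermediary $i$ has a private neighbor set $r_i\subseteq(I\cup B)\setminus\{i\}$. Buyers do not forward the offer. The resulting directed graph is arbitrary: it may have cycles, and several intermediaries may know the same buyer. Moving one commodity along an edge $(i,k)$ has a known cost $w_{ik}\ge0$, which the seller bears. Edges leaving $s$ cost nothing. The buyers in $D=r_s\cap B$ are \emph{direct}, and the others are \emph{referred}.

Buyer $j$ has a private valuation $v_j:2^\Omega\to\R_+$. Throughout, valuations are monotone and satisfy $v_j(\emptyset)=0$. A buyer is \emph{single-minded} if she has one value for all supersets of some nonempty bundle and value zero otherwise. A set function $f$ is \emph{gross substitutes} (GS) if, whenever $p\le p'$ in $\R^\Omega$ and $S$ maximizes $f(S)-p(S)$, some maximizer at $p'$ contains $\{g\in S:p_g=p'_g\}$. Here $p(S)=\sum_{g\in S}p_g$. Additive valuations, unit-demand valuations and concave functions of $|S|$ are GS.

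\subsection{Auction Model with Intermediaries}
Each buyer reports a valuation, and each intermediary reports a subset of her neighbors. We write $\theta$ for the reported profile and, unless stated otherwise, $v_j$ and $r_i$ for its entries. An agent is \emph{valid} if she is reachable from $s$ in the reported graph.

\begin{defn}
A \emph{mechanism} gives disjoint bundles $A_j\subseteq\Omega$ to the valid buyers, delivers them along reported paths, and charges each valid agent $k$ a payment $x_k$. Invalid agents pay and receive nothing. The mechanism is defined on all finite markets and depends only on the valid agents, their reports and the costs of their reported edges.
\end{defn}

The last requirement reflects that the seller does not know who else exists. Mechanisms are deterministic except in Theorem~\ref{thm:lower}. A buyer's utility is her true value for $A_j$ minus $x_j$. An intermediary's utility is her \emph{reward} $\rho_i=-x_i$. The \emph{revenue} $R$ is the sum of all payments minus the transaction costs, and the \emph{welfare} is the buyers' total value minus these costs.

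\begin{defn}
A mechanism is \emph{efficient} if it always maximizes the reported welfare. It is \emph{incentive compatible} (IC) if truthful reporting is a dominant strategy for every agent, and \emph{individually rational} (IR) if a truthful agent never has negative utility.
\end{defn}

A \emph{bid list} is a finite family $f=(f_j)$ of real set functions on $\Omega$, not necessarily monotone, with $f_j(\emptyset)=0$. For $T\subseteq\Omega$, define
\begin{align*}
W(f;T)&=\max\Big\{\sum_jf_j(A_j): A_j\subseteq T\text{ pairwise disjoint}\Big\},\\
m_j(f;T)&=W(f;T)-W(f_{-j};T),\\
G(f;T)&=W(f;T)-\sum_jm_j(f;T).
\end{align*}
Thus $G(f;T)$ is the revenue of an ordinary VCG auction of $T$. It is nonnegative, because $0\le m_j(f;T)\le f_j(A_j)$ for an optimal allocation $A$. We omit $T$ when $T=\Omega$.

For a cost vector $c$ indexed by the valid buyers, let $v^c$ be the bid list with $v_j^c(S)=v_j(S)-c_j|S|$. Let $d_k$ be the cost of a cheapest reported path from $s$ to a valid agent $k$. The maximum welfare is then $W(\theta)=W(v^d)$, and we put $G(\theta)=G(v^d)$. For the list $v_D$ of direct bids, we put $W_0=W(v_D)$ and $G_0=G(v_D)$.

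\section{Incentive Compatibility}\label{sec:ic}
As observed in \cite{LHZ22}, IC and IR hold for an intermediary exactly when her reward is nonnegative and nondecreasing in her reported neighbor set. We build such rewards from two quantities. The \emph{contribution} of a valid intermediary $i$ is
\[
M_i(\theta)=W(\theta)-W(\emptyset,\theta_{-i}),
\]
the welfare lost if she reports no neighbors. Her \emph{depth} $h_i\ge1$ is the least number of edges on a cheapest path from $s$ to $i$.

\begin{lemma}\label{lem:net}
\begin{enumerate}
\item[(a)] The validity of intermediary $i$ does not depend on her report. If she is valid, neither do $d_i$ and $h_i$, and $M_i$ is nonnegative and nondecreasing in $r_i$.
\item[(b)] For each $h$, at most $K$ valid intermediaries of depth $h$ have $M_i>0$.
\end{enumerate}
\end{lemma}

By part (b), the rewards need not shrink with the number of intermediaries at a given depth. A \emph{schedule} is a sequence $\beta=(\beta_h)_{h\ge1}$ of nonnegative numbers with
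\[
\eps:=K\sum_{h\ge1}\beta_h\le1.
\]
For example, $\beta_h=\eps/(Kh(h+1))$ is a positive schedule for each $\eps\in(0,1]$.

\begin{lemma}\label{lem:reward}
Suppose that $0\le\Gamma_i(\theta)\le\Gamma(\theta)$ for all profiles and valid intermediaries, where $\Gamma\ge0$, and that $\Gamma_i$ is nondecreasing in $r_i$. For every schedule, the rewards $\rho_i=\min\{M_i,\beta_{h_i}\Gamma_i\}$ are IC and IR for the intermediaries, and $\sum_i\rho_i\le\eps\Gamma$.
\end{lemma}

\subsection{Non-Degenerated Mechanisms}
Paying nothing is IC, but it leaves every intermediary indifferent. The following requirement, taken from \cite{LHZ22}, excludes this.

\begin{defn}
A mechanism is \emph{non-degenerated} if, for every intermediary $i$ and every $r_s$ that contains an intermediary, there is a profile at which $i$ earns strictly more by reporting $r_i$ than by reporting some subset of it.
\end{defn}

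This asks for only one profile per intermediary. Theorem~\ref{thm:opt} will identify all the profiles at which a reward is compatible with our other requirements.

\section{Case Study: The VCG Mechanism}\label{sec:vcg}
In our notation, the VCG mechanism \cite{V61,C71,G73} is as follows. Ties are broken by a fixed rule throughout the paper.

\begin{framed}
\noindent\textbf{The VCG Mechanism}
\begin{itemize}
\item\textbf{Allocation policy:} Choose an allocation $A$ attaining $W(v^d)$ and deliver along cheapest paths.
\item\textbf{Payment policy:} Each valid buyer $j$ pays $v_j(A_j)-m_j(v^d)$. Each valid intermediary $i$ receives $M_i(\theta)$.
\end{itemize}
\end{framed}

Its revenue is $R(\mathrm{VCG},\theta)=G(\theta)-\sum_iM_i(\theta)$. The VCG mechanism without intermediaries, written VCG-WI, sells only to $D$ and earns $G_0$. The standard uniqueness argument for Groves payments \cite{H79} shows that $G(\theta)$ is all the money that the seller and the intermediaries can share.

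\begin{prop}\label{prop:upper}
Every efficient, IC and IR mechanism satisfies $R(\theta)+\sum_i\rho_i(\theta)\le G(\theta)$ for all $\theta$.
\end{prop}

Two examples with $\Omega=\{g_1,g_2\}$ and zero costs show the difficulties.

\paragraph{Example 1.} Two direct buyers are additive, with value $1$ per commodity. The seller knows intermediary $i_1$, who knows only intermediary $i_2$. Intermediary $i_2$ knows an additive buyer with value $3$ per commodity and two single-minded buyers who value $\Omega$ at $10$ and $9$. Then $G_0=2$, $G=9$ and $M_{i_1}=M_{i_2}=8$. VCG has revenue $-7$.

\paragraph{Example 2.} This is a version of the classical example of \cite{AM02}. Two direct single-minded buyers value $\Omega$ at $2$ and $1$, so $G_0=1$. An intermediary adjacent to $s$ brings two single-minded buyers, who value $g_1$ and $g_2$ respectively at $3$. Both win and pay nothing, so $G=0$. By Proposition~\ref{prop:upper}, no efficient, IC and IR mechanism matches VCG-WI here. Moreover, the intermediary would raise $G$ to $2$ by hiding one buyer, so a commission on $G$ is not IC.

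\section{Revenue Floor Auction}\label{sec:rfa}
We pay the intermediaries out of the part of the revenue that further diffusion cannot destroy. We first compute this part, then define the revenue floor auction (RFA), and finally analyze it.

\subsection{Revenue Floors}
A \emph{split} $(T;P_1,\dots,P_\ell)$ is a partition of $\Omega$ into a possibly empty set $T$ and $\ell\ge0$ nonempty blocks. One should think of the blocks as the bundles taken by new buyers.

\begin{defn}[Revenue Floor]
The \emph{revenue floor} of a bid list $f$ is
\begin{equation}\label{eq:floor}
\Phi(f)=\min_{(T;P_1,\dots,P_\ell)}\Big\{G(f;T)+\sum_{q=1}^{\ell}\big[W(f;T\cup P_q)-W(f;T)\big]\Big\}.
\end{equation}
\end{defn}

Every term is nonnegative and $T=\Omega$ is allowed, so $0\le\Phi(f)\le G(f)$. Write $(f,e)$ for the list $f$ extended by a list $e$ of entrants.

\begin{lemma}\label{lem:entry}
For every bid list $f$, we have $\Phi(f)=\min_eG(f,e)$, where $e$ ranges over all bid lists. For every $\delta\ge0$, the minimum is attained by at most $K$ single-minded buyers whose bids are taken net of a cost $\delta$ per commodity. Moreover, $\Phi(f,e)\ge\Phi(f)$ for all $e$.
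\end{lemma}

An intermediary can also make existing buyers cheaper to reach. Every path through $i$ costs at least $d_i$, which leads to the following definition.

\begin{defn}[Floors of the Seller and the Intermediaries]
The seller's floor is $\Phi_0=\Phi(v_D)$. The floor of a valid intermediary $i$ is
\begin{equation}\label{eq:box}
\Phi_i(\theta)=\min\big\{\Phi(v^c):\ \min\{d_i,d_j\}\le c_j\le d_j\text{ for all valid buyers }j\big\}.
\end{equation}
\end{defn}

The minimum exists because $\Phi(v^c)$ is continuous in $c$.

\begin{lemma}\label{lem:mono}
For every valid intermediary $i$, we have $\Phi_0\le\Phi_i(\theta)\le G(\theta)$, and $\Phi_i$ is nondecreasing in $r_i$.
\end{lemma}

For GS bids, both minimizations disappear.

\begin{lemma}\label{lem:gs}
\begin{enumerate}
\item[(a)] If every function in $f$ is GS, then $\Phi(f)=G(f)$. Hence no list of entrants, GS or not, lowers the VCG revenue of $f$.
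\item[(b)] If every $v_j$ is GS, then $G(v^c)$ is nonincreasing in each $c_k$. Hence $\Phi_i(\theta)=G(\theta)$ whenever all valid bids are GS.
\end{enumerate}
\end{lemma}

Part (b) uses that a change in cost shifts a buyer's net value for all commodities equally. General increases in value can lower VCG revenue even in matching markets \cite{H26}.

\subsection{The Mechanism}
Fix a positive schedule $\beta$.

\begin{framed}
\noindent\textbf{Revenue Floor Auction (RFA)}
\begin{itemize}
\item\textbf{Allocation policy:} Choose an allocation $A$ attaining $W(v^d)$ and deliver along cheapest paths.
\item\textbf{Payment policy:} Each valid buyer $j$ pays $v_j(A_j)-m_j(v^d)$. Each valid intermediary $i$ receives
\[
\rho_i(\theta)=\min\big\{M_i(\theta),\ \beta_{h_i}\,(\Phi_i(\theta)-\Phi_0)\big\}.
\]
\end{itemize}
\end{framed}

In Example 1, the expression in \eqref{eq:floor} equals $9$ for $T=\Omega$ and $1+7=8$ for $|T|=1$. For $T=\emptyset$, it equals $10$ with one block and $6$ with two. Both intermediaries therefore have floor $6$, while $\Phi_0=2$. With $\beta_h=1/(2h(h+1))$, they receive $1$ and $1/3$. The seller earns $23/3$, compared with $-7$ under VCG and $2$ under VCG-WI.

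\subsection{Theoretical Analysis}
Our main theorem extends Theorems 2 and 3 and Proposition 2 of \cite{LHZ22}.

\begin{theorem}\label{thm:main}
On every network and for all monotone valuations, the RFA is efficient, IC, IR and non-degenerated, and
\[
R(\mathrm{RFA},\theta)\ge\max\big\{R(\mathrm{VCG},\theta),\ (1-\eps)G(\theta)+\eps\Phi_0\big\}\ge\Phi_0\ge0.
\]
If the direct bids are GS, then, whatever the referred buyers bid,
\[
R(\mathrm{RFA},\theta)\ge\max\big\{R(\mathrm{VCG},\theta),\ R(\text{\rm VCG-WI},\theta)\big\}.
\]
If all bids are restricted to be GS, the outcome is computable in polynomial time from value queries and the numbers $\beta_h$.
\end{theorem}

We next show in what sense the revenue guarantee and the rewards are optimal. Call a mechanism \emph{admissible} if it is efficient, IC and IR, always earns at least $\Phi_0$, and never pays an intermediary more than her VCG reward $M_i$. The RFA is admissible. Define
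\[
\bar\rho_i(\theta)=\min\{M_i(\theta),\ \Phi_i(\theta)-\Phi_0\}.
\]

\begin{theorem}\label{thm:opt}
Consider mechanisms defined on all finite markets with monotone valuations.
\begin{enumerate}
\item[(a)] For every list of direct bids, there is a profile with these direct bids, one intermediary and zero costs at which every efficient, IC and IR mechanism earns at most $\Phi_0$.
\item[(b)] For every $\theta$ and valid intermediary $i$, the largest reward that an admissible mechanism can pay to $i$ at $\theta$ is $\bar\rho_i(\theta)$. The RFA pays her at least $\beta_{h_i}\bar\rho_i(\theta)$.
\item[(c)] Let $(\beta_h)$ be any nonnegative sequence. An admissible mechanism with $\rho_i\ge\beta_{h_i}\bar\rho_i$ for all profiles and valid $i$ exists if and only if $K\sum_h\beta_h\le1$.
\end{enumerate}
\end{theorem}

An admissible mechanism pays nothing to an intermediary who reports no neighbors. By (b), sharing is therefore strictly better than silence in the RFA whenever this is so in any admissible mechanism.

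This also strengthens the incentives in the setting of \cite{LHZ22}. The CNA never rewards an intermediary whose neighbors are all intermediaries, even if every sale passes through her. For instance, let $K=1$ and take a zero-cost chain $s\to i_1\to i_2$ ending in two buyers with values $2$ and $1$. The CNA pays $0$ to $i_1$ and $1$ to $i_2$, and leaves the seller nothing. The RFA pays them $\beta_1$ and $\beta_2$, and leaves her at least $1-\eps$. We do not claim that the RFA earns more than the CNA at every profile, since it also pays rewards where the CNA pays none.

The GS condition on direct buyers cannot be replaced by a larger class of valuations. Ausubel and Milgrom \cite{AM02} show that if a class contains all additive valuations and one that is not GS, then entry lowers VCG revenue for some list of bids from the class. With that list as $v_D$, Lemma~\ref{lem:entry} gives $\Phi_0<G_0$, and Theorem~\ref{thm:opt}(a) applies.

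\section{Harmonic Threshold Auction}\label{sec:hta}
A seller whose direct buyers see complements may still insist on earning $G_0$. We now determine how much welfare this costs.

\subsection{The Mechanism}
The referred buyers obtain the commodities only if they can jointly pay $W_0$ on top of their transaction costs. We divide this amount using the harmonic potential of \cite{DO17}. Unlike a cost in cost sharing, $W_0$ is reported by strategic agents. We keep those agents truthful by presenting the referred buyers to them as one competing bid $Q$ for $\Omega$.

Let $H_n=\sum_{q=1}^n1/q$, with $H_0=0$. For an allocation $A$ to the valid referred buyers, let $n(A)\le K$ be its number of nonempty bundles and let $v^d(A)=\sum_jv^d_j(A_j)$. Define
\[
\sigma(A)=v^d(A)-H_{n(A)}W_0,\qquad
Q=\max\Big(\{0\}\cup\Big\{\frac{v^d(A)}{H_{n(A)}}:n(A)\ge1\Big\}\Big).
\]
Let $\sigma^*$ be the maximum of $\sigma$, and let $\sigma^*_{-j}$ be its maximum subject to $A_j=\emptyset$. The empty allocation has $\sigma=0$, and $\sigma^*>0$ exactly when $Q>W_0$.

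\begin{framed}
\noindent\textbf{Harmonic Threshold Auction (HTA)}

\smallskip\noindent Fix a positive schedule $\beta$. If $D=\emptyset$, run the RFA. Otherwise:
\begin{itemize}
\item\textbf{Allocation policy:} If $Q>W_0$, choose an allocation to the referred buyers that maximizes $\sigma$. If $Q\le W_0$, choose an allocation to $D$ that attains $W_0$. Deliver along cheapest paths.
\item\textbf{Payment policy:} A valid buyer $j$ pays
\[
x_j=\begin{cases}
v_j(A_j)-\sigma^*+\sigma^*_{-j}&j\notin D,\\
v_j(A_j)-\max\{Q,W_0\}+\max\{Q,W(v_{D\setminus\{j\}})\}&j\in D.
\end{cases}
\]
A valid intermediary $i$ receives $\min\{M_i,\beta_{h_i}(W_0-G_0)\}$ if $Q>W_0$, and nothing otherwise.
\end{itemize}
\end{framed}

In Example 2, $Q=4>W_0=2$. The two referred buyers win and pay $1$ each. With $\beta_1=1/4$, the intermediary receives $1/4$ and the seller earns $7/4>G_0$.

\subsection{Theoretical Analysis}
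A mechanism has \emph{welfare ratio} $\alpha$ if its expected welfare is at least $W(\theta)/\alpha$ at every profile.

\begin{theorem}\label{thm:hta}
On every network and for all monotone valuations, the HTA is IC, IR and non-degenerated, and $R(\mathrm{HTA},\theta)\ge R(\text{\rm VCG-WI},\theta)$. Its welfare is at least $\max\{W_0,\ W(\theta)-H_KW_0\}$. In particular, it has welfare ratio $1+H_K\le2+\ln K$.
\end{theorem}

The additive loss depends only on the direct market, so the HTA is nearly efficient when $W(\theta)$ is much larger than $H_KW_0$. Its worst-case ratio is optimal, including the leading constant.

\begin{theorem}\label{thm:lower}
Suppose that a possibly randomized mechanism is IC and IR in expectation, and that its expected revenue is at least $R(\text{\rm VCG-WI},\theta)$ at every profile. Then its welfare ratio is at least $\ln K-O(\ln\ln K)$. This holds already with one intermediary, zero costs and single-minded buyers with known bundles. It also holds for identical commodities, with unit-demand referred buyers and two direct buyers who need all $K$ units.
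\end{theorem}

\section{Conclusions}
The guarantees of the critical neighborhood auction are attainable for heterogeneous commodities on every network when the direct buyers have GS valuations. For arbitrary direct buyers, the seller must choose. She can keep efficiency and secure the floor $\Phi_0$, or secure $G_0$ at a worst-case welfare factor of $(1+o(1))\ln K$.

Several questions remain. We make no polynomial-time claim beyond the RFA with GS bids, as welfare maximization is already NP-hard for single-minded buyers. We do not know whether a truthful auction can match VCG both with and without intermediaries for all valuations; the HTA is only shown to match the latter. Finally, as in \cite{LHZ22}, our agents neither collude nor invent buyers, and it would be useful to know which rewards survive such manipulations.

\begin{thebibliography}{99}\small
\bibitem{AM02} L.~M. Ausubel and P.~Milgrom. Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics}, 1(1), 2002.
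\bibitem{C71} E.~H. Clarke. Multipart pricing of public goods. \emph{Public Choice}, 11:17--33, 1971.
\bibitem{DMRS18} S.~Dobzinski, A.~Mehta, T.~Roughgarden, and M.~Sundararajan. Is Shapley cost sharing optimal? \emph{Games and Economic Behavior}, 108:130--138, 2018.
\bibitem{DO17} S.~Dobzinski and S.~Ovadia. Combinatorial cost sharing. In \emph{EC}, 2017. arXiv:1704.08480.
\bibitem{DRS09} S.~Dughmi, T.~Roughgarden, and M.~Sundararajan. Revenue submodularity. In \emph{EC}, pages 243--252, 2009.
\bibitem{EKTZ11} Y.~Emek, R.~Karidi, M.~Tennenholtz, and A.~Zohar. Mechanisms for multi-level marketing. In \emph{EC}, pages 209--218, 2011.
\bibitem{FZLK24} Y.~Fang et al. Meta-mechanisms for combinatorial auctions over social networks. In \emph{ECAI}, 2024.
\bibitem{FY03} S.~Fujishige and Z.~Yang. A note on Kelso and Crawford's gross substitutes condition. \emph{Mathematics of Operations Research}, 28(3):463--469, 2003.
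\bibitem{GHK15} G.~Goel, M.~T. Hajiaghayi, and M.~R. Khani. Randomized revenue monotone mechanisms for online advertising. arXiv:1507.00130, 2015.
\bibitem{GK14} G.~Goel and M.~R. Khani. Revenue monotone mechanisms for online advertising. In \emph{WWW}, 2014.
\bibitem{G73} T.~Groves. Incentives in teams. \emph{Econometrica}, 41(4):617--631, 1973.
\bibitem{GS99} F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87(1):95--124, 1999.
\bibitem{H26} J.~Hartline. Revenue non-monotonicity in matching markets. arXiv:2602.20439, 2026.
\bibitem{H79} B.~Holmstr\"om. Groves' scheme on restricted domains. \emph{Econometrica}, 47(5):1137--1144, 1979.
\bibitem{KBTTY20} T.~Kawasaki, N.~Barrot, S.~Takanashi, T.~Todo, and M.~Yokoo. Strategy-proof and non-wasteful multi-unit auction via social network. In \emph{AAAI}, pages 2062--2069, 2020.
\bibitem{KC82} A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50(6):1483--1504, 1982.
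\bibitem{LLN06} B.~Lehmann, D.~Lehmann, and N.~Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games and Economic Behavior}, 55(2):270--296, 2006.
\bibitem{LHZ22} B.~Li, D.~Hao, and D.~Zhao. Multi-unit diffusion auctions with intermediaries. arXiv:2203.07796, 2022.
\bibitem{LHZ24} B.~Li, D.~Hao, and D.~Zhao. Diffusion auction design with transaction costs. \emph{Autonomous Agents and Multi-Agent Systems}, 38, 2024.
\bibitem{LHZZ17} B.~Li, D.~Hao, D.~Zhao, and T.~Zhou. Mechanism design in social networks. In \emph{AAAI}, pages 586--592, 2017.
\bibitem{LHZZ18} B.~Li, D.~Hao, D.~Zhao, and T.~Zhou. Customer sharing in economic networks with costs. In \emph{IJCAI}, pages 368--374, 2018.
\bibitem{LLCZ24} X.~Li, M.~Li, Y.~Cao, and D.~Zhao. Combinatorial diffusion auction design. arXiv:2410.22765, 2024.
\bibitem{LLZ23} H.~Liu, X.~Lian, and D.~Zhao. Diffusion multi-unit auctions with diminishing marginal utility buyers. In \emph{AAMAS}, 2023. arXiv:2201.08616.
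\bibitem{M03} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{PL17} R.~Paes Leme. Gross substitutability: An algorithmic survey. \emph{Games and Economic Behavior}, 106:294--316, 2017.
\bibitem{RCL11} B.~Rastegari, A.~Condon, and K.~Leyton-Brown. Revenue monotonicity in deterministic, dominant-strategy combinatorial auctions. \emph{Artificial Intelligence}, 175(2):441--456, 2011.
\bibitem{V61} W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16(1):8--37, 1961.
\bibitem{ZZ20} Y.~Zhang and D.~Zhao. Incentives to invite others to form larger coalitions. arXiv:2011.09049, 2020.
\end{thebibliography}

\appendix
\section*{Appendix}
We use the following standard envelope fact twice. Suppose that real functions $U$ and $z$ on an interval satisfy
\begin{equation}\label{eq:env}
U(t')\ge U(t)+(t'-t)z(t)\qquad\text{for all }t,t'.
\end{equation}
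For $t<t'$, this gives $(t'-t)z(t)\le U(t')-U(t)\le(t'-t)z(t')$. Hence $z$ is nondecreasing, and summing over fine partitions gives $U(t')-U(t)=\int_t^{t'}z$.

\section{Omitted Proofs for Section~\ref{sec:ic}}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
(a) A simple path from $s$ to $i$ uses no edge leaving $i$. So her validity, $d_i$ and $h_i$ do not depend on $r_i$. Enlarging $r_i$ keeps every allocation and delivery feasible, so $W(\theta)$ does not decrease, while $W(\emptyset,\theta_{-i})$ is fixed.

(b) Fix an efficient allocation. At most $K$ buyers receive a nonempty bundle. For each of them, choose a cheapest path from $s$ with the fewest edges. Every prefix of such a path is again a cheapest path with the fewest edges, since otherwise it could be replaced. Thus an intermediary in position $h$ after $s$ has depth $h$, and each path contains at most one intermediary of each depth. If $i$ lies on none of these paths, they all remain available when she reports $\emptyset$, so $M_i=0$.
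\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reward}]
By Lemma~\ref{lem:net}(a), the reward of a valid intermediary is the minimum of two nonnegative, nondecreasing functions of her report. An invalid intermediary receives zero for every report. This gives IC and IR. By Lemma~\ref{lem:net}(b), the rewards at depth $h$ sum to at most $K\beta_h\Gamma$. Summing over $h$ gives $\eps\Gamma$.
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:vcg}}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix a valid buyer $j$ and all other reports. For $t\in[0,1]$, let her have and report the valuation $tv_j$. Let $U_j(t)$ be her utility, let $z(t)$ be the value under $v_j$ of her bundle, and let $\widetilde W(t)$ be the maximum welfare. By IC, $(U_j,z)$ satisfies \eqref{eq:env}. By efficiency, so does $(\widetilde W,z)$, because the outcome chosen at $t$ is feasible at $t'$. Hence
\[
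U_j(1)-U_j(0)=\widetilde W(1)-\widetilde W(0)=m_j(v^d),
\]
where the last step uses that a buyer with zero valuation adds no welfare. IR gives $U_j(0)\ge0$. The welfare is the sum of the revenue and all utilities, so
\[
R+\sum_i\rho_i=W(\theta)-\sum_jU_j(1)\le G(\theta).\qedhere
\]
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:rfa}}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
Take any list $e$ and an optimal allocation for $(f,e)$. Let $P_1,\dots,P_\ell$ be the nonempty bundles given to entrants, let $y_1,\dots,y_\ell$ be their bids on these bundles, and put $T=\Omega\setminus\bigcup_qP_q$. Then $W(f,e)=W(f;T)+\sum_qy_q$. We bound the welfare lost by deleting each bidder.
\begin{itemize}
\item Deleting an entrant with an empty bundle loses nothing.
\item After deleting the entrant who holds $P_q$, we can keep the other entrants' bundles and allocate $T\cup P_q$ within $f$. The loss is at most $y_q-[W(f;T\cup P_q)-W(f;T)]$.
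\item After deleting a bidder $j$ of $f$, we can keep all entrants' bundles and allocate $T$ within $f_{-j}$. The loss is at most $m_j(f;T)$.
\end{itemize}
Subtracting these bounds from $W(f,e)$ gives
\begin{equation}\label{eq:entry}
G(f,e)\ge G(f;T)+\sum_q\big[W(f;T\cup P_q)-W(f;T)\big]\ge\Phi(f).
\end{equation}

Conversely, take a split attaining \eqref{eq:floor} and a number $L>W(f)$. For each block, add a single-minded buyer with value $L+\delta|P_q|$ for $P_q$. Her net bid equals $L$ on $P_q$, is at most $L$ on its supersets, and is at most zero on all other bundles. Consider any sublist $f'$ of $f$ together with any set $J$ of these entrants. An allocation in which some $q\in J$ does not receive all of $P_q$ has welfare at most $(|J|-1)L+W(f)<|J|L$, so it is not optimal. The optimal welfare is therefore
\[
|J|L+W\Big(f';\ \Omega\setminus\bigcup_{q\in J}P_q\Big).
\]
Consequently the bounds on the losses above are exact, with $y_q=L$, and equality holds throughout \eqref{eq:entry}.

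Finally, $\Phi(f,e)=\min_{e'}G(f,e,e')\ge\Phi(f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
The choice $c=d$ in \eqref{eq:box} gives $\Phi_i\le\Phi(v^d)\le G(\theta)$. Every feasible $c$ is zero on $D$. Thus $v^c$ contains $v_D$ as a sublist, and Lemma~\ref{lem:entry} gives $\Phi_i\ge\Phi_0$.

Let $\theta'=(r_i',\theta_{-i})$ with $r_i'\subseteq r_i$, and let $d'$ denote its path costs. We have $d_i'=d_i$. Every buyer $j$ valid at $\theta'$ is valid at $\theta$, with $d_j\le d_j'$. We claim that
\[
\min\{d_i,d_j\}=\min\{d_i,d_j'\}.
\]
If $d_j<d_i$, a cheapest path to $j$ avoids $i$, so $d_j'=d_j$. Otherwise both sides equal $d_i$.

Now let $c$ attain \eqref{eq:box} at $\theta$. By the claim and $d_j\le d'_j$, its restriction $c'$ to the buyers valid at $\theta'$ is feasible at $\theta'$. The list $v^{c'}$ is a sublist of $v^c$, so Lemma~\ref{lem:entry} gives $\Phi_i(\theta)=\Phi(v^c)\ge\Phi(v^{c'})\ge\Phi_i(\theta')$.
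\end{proof}

For Lemma~\ref{lem:gs} and Theorem~\ref{thm:main}, we use four published facts. Let $f$ be a list of GS functions, and write $f_j^*(p)=\max_S\{f_j(S)-p(S)\}$.
\begin{enumerate}
\item[(S1)] The function $T\mapsto W(f;T)$ is GS, because GS functions are closed under convolution \cite{M03,LLN06}. (Unsold commodities are assigned to the zero function.) It is therefore submodular \cite{GS99}.
\item[(S2)] $W(f)=\min_{p\in\R_+^\Omega}\{p(\Omega)+\sum_jf_j^*(p)\}$. This is the existence of a Walrasian equilibrium \cite{KC82,GS99}. If $f_j$ is not monotone, replace it by the monotone GS function $W(f_j;\cdot)$, which changes neither side.
\item[(S3)] The function $(p,t)\mapsto f_j^*(p-t\one)$ is submodular on the lattice $\R^\Omega\times\R$. Indeed, GS functions are M$^\natural$-concave \cite{FY03}, so $f_j^*$ is L$^\natural$-convex \cite[Chapter 8]{M03}, and L$^\natural$-convexity includes this property.
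\item[(S4)] An allocation attaining $W(f)$ can be computed in polynomial time from value queries; see \cite{PL17}.
\end{enumerate}
Subtracting a linear function only shifts prices, so $v_j^c$ is GS whenever $v_j$ is.

\begin{proof}[Proof of Lemma~\ref{lem:gs}]
(a) Fix a split. By (S1),
\[
\sum_q\big[W(f;T\cup P_q)-W(f;T)\big]\ge W(f)-W(f;T).
\]
For each bidder $j$,
\[
m_j(f;T)=\max_{S\subseteq T}\big\{f_j(S)-[W(f_{-j};T)-W(f_{-j};T\setminus S)]\big\}.
\]
By (S1) for $f_{-j}$, the term in square brackets does not increase when $T$ is replaced by $\Omega$. The range of $S$ also grows, so $m_j(f;T)\le m_j(f)$. The expression in \eqref{eq:floor} is thus at least
\[
W(f;T)-\sum_jm_j(f)+W(f)-W(f;T)=G(f).
\]
Hence $\Phi(f)=G(f)$, and the statement on entrants follows from Lemma~\ref{lem:entry}.

(b) Let $t$ be a real vector indexed by the buyers, and define
\[
F(p,t)=p(\Omega)+\sum_jv_j^*(p-t_j\one).
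\]
By (S3), $F$ is submodular. By (S2), $W(v^{-t})=\min_{p\ge0}F(p,t)$. If $p$ and $p'$ are minimizers for $t$ and $t'$, then $p\vee p'$ and $p\wedge p'$ are nonnegative, and
\[
F(p,t)+F(p',t')\ge F(p\vee p',t\vee t')+F(p\wedge p',t\wedge t').
\]
So $W(v^{-t})$ is submodular in $t$. Negation exchanges $\vee$ and $\wedge$, so $\omega(c)=W(v^c)$ is submodular in $c$.

Let $c'$ be obtained from $c$ by raising coordinate $k$, and fix $j\ne k$. Obtain $\bar c$ from $c$, and $\bar c'$ from $c'$, by setting coordinate $j$ to $\max\{c_j,v_j(\Omega)\}$. This has the same effect on welfare as deleting $j$. Since $\bar c\vee c'=\bar c'$ and $\bar c\wedge c'=c$, submodularity gives
\[
m_j(v^{c'})=\omega(c')-\omega(\bar c')\ge\omega(c)-\omega(\bar c)=m_j(v^c).
\]
Now $G(v^c)=W(v^c_{-k})-\sum_{j\ne k}m_j(v^c)$, and the first term does not depend on $c_k$. Therefore $G(v^{c'})\le G(v^c)$.

Every feasible $c$ in \eqref{eq:box} has $c\le d$. With part (a), this gives $\Phi(v^c)=G(v^c)\ge G(v^d)$, with equality at $c=d$. Hence $\Phi_i(\theta)=G(\theta)$.
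\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The RFA is efficient by construction. The buyers face the allocation and payments of VCG, so IC and IR hold for them. By Lemma~\ref{lem:mono}, we may apply Lemma~\ref{lem:reward} with $\Gamma_i=\Phi_i-\Phi_0$ and $\Gamma=G-\Phi_0$. This gives IC and IR for the intermediaries, and
\[
R(\mathrm{RFA},\theta)=G-\sum_i\rho_i\ge G-\eps(G-\Phi_0)\ge\Phi_0\ge0.
\]
Since $\rho_i\le M_i$, we also have $R(\mathrm{RFA},\theta)\ge R(\mathrm{VCG},\theta)$. If the direct bids are GS, then $\Phi_0=G_0$ by Lemma~\ref{lem:gs}(a).

For non-degeneracy, fix $i$ and $r_s$. If $i\notin r_s$, let one intermediary in $r_s$ report $\{i\}$. Let $i$ report $K+1$ new buyers, each with value $1$ for every nonempty bundle. All remaining intermediaries report $\emptyset$, and all direct bids and costs are zero. Then $M_i=K$ and $\Phi_0=0$, and Lemma~\ref{lem:gs}(b) gives $\Phi_i=G=K$. So $i$ receives $K\beta_{h_i}>0$, whereas reporting $\emptyset$ gives her zero.

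If all bids are GS, Lemma~\ref{lem:gs} gives $\rho_i=\min\{M_i,\beta_{h_i}(G-G_0)\}$. The outcome then requires $O(|I|+|B|)$ shortest path computations and welfare maximizations, each of which takes polynomial time by (S4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(a) Apply Lemma~\ref{lem:entry} to $v_D$ with $\delta=0$. Attach the resulting entrants at zero cost to one intermediary adjacent to $s$. At this profile $G=\Phi_0$, and Proposition~\ref{prop:upper} together with $\rho_i\ge0$ gives $R\le\Phi_0$.

(b) Consider an admissible mechanism, and let $c$ attain \eqref{eq:box} for $i$ at $\theta$. Form a profile $\theta^+$ by adding a new intermediary $i^+$ to $r_i$, with $w_{ii^+}=0$. Let $i^+$ report the following neighbors:
\begin{itemize}
\item each buyer $j$ who is valid at $\theta$ and has $d_j>d_i$, at cost $c_j-d_i\ge0$;
\item at cost zero, the new single-minded buyers given by Lemma~\ref{lem:entry} for the list $v^c$ and $\delta=d_i$.
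\end{itemize}
An old valid buyer with $d_j>d_i$ now has path cost $\min\{d_j,c_j\}=c_j$. Every other old valid buyer keeps her cost $d_j$, which equals $c_j$ by \eqref{eq:box}. The new buyers have path cost $d_i$, and no other buyer becomes valid. Hence $G(\theta^+)=\Phi(v^c)=\Phi_i(\theta)$, and $\Phi_0$ is unchanged.

If $i$ conceals $i^+$, the mechanism sees exactly the valid part of $\theta$. IC, Proposition~\ref{prop:upper} and the nonnegativity of the other rewards therefore give
\[
\rho_i(\theta)\le\rho_i(\theta^+)\le G(\theta^+)-R(\theta^+)\le\Phi_i(\theta)-\Phi_0.
\]
Together with $\rho_i\le M_i$, this shows $\rho_i(\theta)\le\bar\rho_i(\theta)$.

To attain the bound, treat the buyers as in VCG, pay $\bar\rho_i$ to $i$ whenever she is valid, and pay no other intermediary. This mechanism is IC and IR by Lemmas~\ref{lem:net}(a) and~\ref{lem:mono}. Its only reward is at most $G-\Phi_0$, so it is admissible. Finally, since $\beta_{h_i}\le1$, the RFA pays $\min\{M_i,\beta_{h_i}(\Phi_i-\Phi_0)\}\ge\beta_{h_i}\bar\rho_i$.

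(c) If $K\sum_h\beta_h\le1$, use the RFA payments with this schedule. Positivity of $\beta$ was used only for non-degeneracy, so the mechanism is admissible and pays the required amounts.

Conversely, fix $n\ge1$. Take $K+1$ disjoint zero-cost chains leaving $s$, each with $n$ intermediaries followed by one buyer, and no direct buyers. The buyers on the first $K$ chains value every nonempty bundle at $K+1$, and the last buyer values every nonempty bundle at $1$. Then $G=K$ and $\Phi_0=0$, and $\Phi_i=K$ for all $i$ by Lemma~\ref{lem:gs}(b). Every intermediary on the first $K$ chains has $M_i=K$, so $\bar\rho_i=K$. Proposition~\ref{prop:upper} and $R\ge0$ give
\[
K\sum_{h=1}^n\beta_hK\le\sum_i\rho_i\le K.
\]
Letting $n\to\infty$ yields $K\sum_h\beta_h\le1$.
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:hta}}

\begin{proof}[Proof of Theorem~\ref{thm:hta}]
No report affects $D$. If $D=\emptyset$, then $G_0=W_0=0$ and the claims follow from Theorem~\ref{thm:main}. Assume $D\ne\emptyset$.

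\emph{Buyers.} In both cases of the allocation policy, the allocation to the referred buyers maximizes $\sigma$, since the empty allocation does so when $Q\le W_0$. A referred buyer $j$ cannot affect $W_0$, $d$ or $\sigma^*_{-j}$. Whatever she reports, her utility is the value of $\sigma$ at the chosen allocation, computed with her true valuation, minus $\sigma^*_{-j}$. Truthful reporting maximizes this quantity and gives her $\sigma^*-\sigma^*_{-j}\ge0$.

A direct buyer $j$ cannot affect $Q$. Give the score $\sum_{k\in D}v_k(A_k)$ to each allocation within $D$, and the score $Q$ to the alternative of serving the referred buyers. The mechanism chooses an alternative of highest reported score. The utility of $j$ is the score of that alternative, computed with her true valuation, minus $\max\{Q,W(v_{D\setminus\{j\}})\}$. Again, truthful reporting maximizes her utility and makes it nonnegative.

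\emph{Intermediaries.} Enlarging $r_i$ can only add valid buyers and lower path costs, so $Q$ does not decrease. It does not change $W_0$ or $G_0$, and $G_0\le W_0$. Lemma~\ref{lem:reward} therefore applies with $\Gamma_i=\Gamma=(W_0-G_0)\one[Q>W_0]$. It gives IC and IR, and bounds the total reward by $\Gamma$.

For non-degeneracy, make $i$ valid at zero cost as in the proof of Theorem~\ref{thm:main}. Let her report one new single-minded buyer who values $\Omega$ at $2$. Let one direct buyer be single-minded with value $1$ for $\Omega$, and let all other bids be zero. Then $Q=2$, $W_0=1$, $G_0=0$ and $M_i=1$. So $i$ receives $\beta_{h_i}>0$, and she receives zero by reporting $\emptyset$.

\emph{Revenue.} If $Q\le W_0$, no rewards are paid and referred buyers pay zero. Hence
\[
R=W_0-\sum_{j\in D}\big(W_0-\max\{Q,W(v_{D\setminus\{j\}})\}\big)\ge G_0.
\]
If $Q>W_0$, the chosen allocation $A$ has $n\ge1$ winners, and all other buyers pay zero. Dropping the bundle of a winner $j$ shows that $\sigma^*_{-j}\ge\sigma^*-v_j^d(A_j)+W_0/n$. Her payment net of delivery cost is thus
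\[
v^d_j(A_j)-\sigma^*+\sigma^*_{-j}\ge W_0/n.
\]
Summing over the winners and subtracting the rewards gives $R\ge W_0-(W_0-G_0)=G_0$.

\emph{Welfare.} Let $W_1$ be the maximum of $v^d(A)$ over allocations to the referred buyers. Then $W(\theta)\le W_0+W_1$ and $\sigma^*\ge\max\{0,\ W_1-H_KW_0\}$. If $Q\le W_0$, the welfare is $W_0=W_0+\sigma^*$. If $Q>W_0$, it is $\sigma^*+H_nW_0\ge W_0+\sigma^*$. In both cases it is at least $\max\{W_0,\ W(\theta)-H_KW_0\}$. Adding $H_K$ times the first bound to the second shows that it is at least $W(\theta)/(1+H_K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Two direct single-minded buyers value $\Omega$ at $1$, so $G_0=1$. One intermediary adjacent to $s$ knows $K$ buyers, and all costs are zero. Referred buyer $j$ has value $X_j$ for the $j$th commodity, and she \emph{wins} if she receives it. In the version with identical commodities, she has value $X_j$ for any nonempty bundle and wins if she receives one. The argument is the same for both versions.

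Let $K$ be large, and put
\[
\lambda=\ln K,\qquad\eta=1/\lambda,\qquad a=(1-\eta)/K,\qquad b=\lambda^{-4},
\]
so that $0<a<b$. Draw the $X_j$ independently from $[a,b]$ with $\Pr[X_j\ge t]=a/t$. This distribution has density $a/t^2$ on $[a,b)$ and an atom of mass $a/b$ at $b$. Expectations below cover both the values and the mechanism's randomness.

Let $z_j(t)$ and $U_j(t)$ be the winning probability and expected utility of $j$ when her value is $t$. By IC they satisfy \eqref{eq:env}, and by IR $U_j(t)\ge\int_a^tz_j$. Her expected payment is therefore
\begin{align*}
\E[X_jz_j(X_j)]-\E[U_j(X_j)]
&\le\Big(\int_a^b\frac at\,z_j(t)\,dt+az_j(b)\Big)-\int_a^b\frac at\,z_j(t)\,dt\\
&=b\Pr[X_j=b\text{ and }j\text{ wins}].
\end{align*}

Let $Y$ indicate that some referred buyer wins, and put $y=\E[Y]$ and $Z=b\,|\{j:X_j=b\}|$. By the last bound, the referred buyers pay at most $\E[YZ]$ in expectation. The direct buyers obtain total value at most $1-Y$, so by IR they pay at most $1-y$ in expectation. By IR, the intermediary's expected payment is at most zero. The revenue requirement now gives $1\le\E[YZ]+1-y$, that is, $y\le\E[YZ]$.

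We have $\E[Z]=Ka=1-\eta$ and $\operatorname{Var}Z\le b^2K(a/b)\le b$. By the Cauchy--Schwarz inequality,
\[
\eta y\le\E\big[Y(Z-\E[Z])\big]\le\sqrt{yb}.
\]
Hence $y\le b/\eta^2=\lambda^{-2}$.

Let $V=\sum_jX_j$. Since $\E[X_j]=a(1+\ln(b/a))$ and $\E[X_j^2]=a^2+2a(b-a)\le2ab$,
\[
\mu:=\E[V]=\lambda-4\ln\lambda+O(1),\qquad\operatorname{Var}V\le2b.
\]
The maximum welfare is always at least $V$. The mechanism's welfare is at most $1+YV$, and the Cauchy--Schwarz inequality gives
\[
\E[1+YV]\le1+y\mu+\sqrt{2by}=1+O(1/\lambda).
\]
Any welfare ratio $\alpha$ of the mechanism therefore satisfies
\[
\alpha\ge\frac{\mu}{1+O(1/\lambda)}=\ln K-O(\ln\ln K).\qedhere
\]
\end{proof}

\end{document}
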